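\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\quicksec}[1]{\medskip\noindent{\bf #1.}\;}

\title{Synthesis of Symmetric Uni-Rings for Leads-To Properties:\\
A Counterexample, and a Short Decidability Proof\\ for Processes with Auxiliary Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the synthesis of protocols for a leads-to property $R\leadsto Q$, with $R$ and $Q$ conjunctive, on symmetric unidirectional rings. Processes are deterministic, self-disabling and constant-space, and their moves are interleaved without fairness. Ebnenasir (2019) derives the decidability of this problem from a criterion: a solution exists exactly when $Q$ contains a state in which all processes agree. First, we refute the criterion with a protocol of three actions, and give a short proof of it for the case where $R$ contains every state in which all processes agree. Then, we give a short, self-contained proof of decidability for all conjunctive $R$ and $Q$ under one added assumption: each process may keep an initially blank auxiliary variable whose size does not depend on the ring. In that setting, a solution exists if and only if $Q$ is satisfiable at every ring size at which $R$ is, and this can be tested in time polynomial in the domain size. We do not settle decidability for general $R$ without auxiliary variables.
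\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper studies when identical finite-state processes on a unidirectional ring (a \emph{uni-ring}) can drive the ring from every state of a predicate $R$ to some state of a predicate $Q$, for every ring size and every schedule. Each process holds a value $x_i\in\Z_M$, and both predicates are conjunctions of a condition on neighboring values. The question is of interest because checking even one given protocol for livelocks at all ring sizes is undecidable \cite{KE19}, so one cannot simply test the candidates in turn.

Existing answers go through self-stabilization. Klinkhamer and Ebnenasir \cite{KE17} show that the synthesis of self-stabilizing uni-rings is decidable. The main theorem of Ebnenasir \cite[Theorem~4.2]{E19} asserts decidability for every $R\leadsto Q$. Its proof claims that $R\leadsto Q$ is achievable exactly when stabilization to $Q$ is \cite[Lemma~4.1]{E19}. Accordingly, its algorithm rejects whenever the graph of the local condition of $Q$ has no self-loop.

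That proof cannot be simplified as it stands, because the lemma and the completeness of the algorithm are false. We prove the following instead.
\begin{itemize}
\item In the model of \cite{E19}, a protocol with three values and three actions solves an instance that the algorithm rejects (Theorem~\ref{thm:counter}).
\item In the same model, a self-loop is always sufficient, and it is necessary if $R$ contains all constant states, as $R=\mathit{true}$ does (Theorem~\ref{thm:loop}).
\item If processes may keep an initially blank auxiliary variable of constant size, then synthesis is decidable for all conjunctive $R$ and $Q$, in time polynomial in $M$. The only obstacle is a ring size at which $R$ has a state and $Q$ has none (Theorem~\ref{thm:main}).
\end{itemize}
The idea of the last proof is to let the processes agree on one pattern in the initial state, cut the ring at the occurrences of that pattern, and fill each piece with a closed walk allowed by $Q$. It needs no theory of livelocks, no coloring lower bound and no result on stabilization. The only outside theorem it uses is Bertrand's postulate.

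These results fall short of \cite[Theorem~4.2]{E19} in one respect. The algorithm there allows no state beyond $x_i$. For that model and general $R$, we neither prove nor disprove decidability itself; we show only that the argument of \cite{E19} does not establish it.

\quicksec{Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:limits} treats processes without auxiliary memory, and Section~\ref{sec:dec} proves decidability with it. Section~\ref{sec:cases} gives examples, Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:concl} states what remains open.

\section{Preliminaries}
\label{sec:prelim}

This section defines protocols and records two standard facts. A uni-ring has $N\ge2$ processes $P_i$, indexed modulo $N$. Each reads its own local state and that of its predecessor $P_{i-1}$.

\begin{definition}[Protocol]
A \emph{protocol} on a finite set $D$ of local states, independent of $N$, is a map $\delta:D\times D\to D$ that is \emph{self-disabling}: $\delta(a,\delta(a,b))=\delta(a,b)$. A process in state $b$ whose predecessor is in state $a$ is \emph{enabled} if $\delta(a,b)\ne b$, and it \emph{moves} by adopting the state $\delta(a,b)$. A \emph{computation} is a sequence of global states in which one enabled process moves at each step, and which is either infinite or ends in a \emph{deadlock}, where no process is enabled.
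\end{definition}

\begin{definition}[Memory]
A protocol is \emph{memoryless} if the local state is just the value $x_i\in\Z_M$. A protocol \emph{with memory} has local states $(x_i,y_i)\in\Z_M\times Y$, where the designer chooses the finite set $Y$ and a \emph{blank} element of it.
\end{definition}

\begin{definition}[Locality Graphs]
A \emph{conjunctive} predicate has the form $Q=\forall i:q(x_{i-1},x_i)$. Its \emph{locality graph} $G_Q$ has vertex set $\Z_M$ and an arc $(a,b)$ whenever $q(a,b)$ holds. Thus, the valuations satisfying $Q$ at ring size $N$ are the closed walks of length $N$ in $G_Q$. We use $R$, $r$ and $G_R$ likewise.
\end{definition}

\begin{definition}[Leads-To]
A protocol \emph{satisfies} $R\leadsto Q$ if, for all $N\ge2$, every computation that starts in $R$, with all memories (if any) blank, contains a state in $Q$.
\end{definition}

\begin{lemma}
\label{lem:fair}
In an infinite computation, every process moves infinitely often.
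\end{lemma}

\begin{proof}
Some process does. Since processes are self-disabling, its predecessor moves between any two of its moves. Continue backward around the ring.
\end{proof}

The \emph{cyclicity} of a vertex $u$ that lies on a cycle is the greatest common divisor of the cycle lengths in its strongly connected component. It is at most the number of vertices, and it divides the length of every closed walk through $u$.

\begin{lemma}
\label{lem:walk}
In a digraph on $M$ vertices, let $u$ have cyclicity $p$, and let $v$ be in the component of $u$. If there is a walk of length $k\ge0$ from $u$ to $v$, then there is one of every length $n\ge M^2$ with $n\equiv k\pmod p$.
\end{lemma}

\begin{proof}
Take a cycle $C$ through $u$, of length $m\le M$. Modulo $m$, the lengths of closed walks through $u$ are closed under addition, so they form a subgroup of $\Z_m$. This subgroup contains the length of each cycle of the component, since a closed walk visiting that cycle can make one extra turn around it. Hence it contains $p$, and some walk from $u$ to $v$ has length congruent to $n$ modulo $m$. A shortest such walk repeats no pair (vertex, time modulo $m$), so its length is less than $Mm\le n$. Prefix it with copies of $C$.
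\end{proof}

\section{Limits of the Self-Loop Criterion}
\label{sec:limits}

This section concerns the problem that the algorithm of \cite{E19} addresses.

\begin{problem}[Memoryless Synthesis]
\label{prob:plain}
Given $G_R$ and $G_Q$, does some memoryless protocol satisfy $R\leadsto Q$?
\end{problem}

We begin with a range of instances for which the criterion is correct. The livelock in the proof is due to Bernard \emph{et al.}\ \cite{BDPT}.

\begin{theorem}
\label{thm:loop}
If $G_Q$ has a self-loop, then a memoryless protocol satisfies $R\leadsto Q$. The converse holds provided that $r(a,a)$ is true for every $a\in\Z_M$.
\end{theorem}

\begin{proof}
If $q(\gamma,\gamma)$ holds, use the action $x_i\ne\gamma\longrightarrow x_i:=\gamma$. Each process moves at most once, and all end with the value $\gamma$.

Conversely, suppose that $G_Q$ has no self-loop, and let $\delta$ be any memoryless protocol. The map $a\mapsto\delta(a,a)$ has a cycle $c_0,\dots,c_{L-1}$, which we index modulo $L$. Start $L+1$ processes with the value $c_0$. This state is in $R$, and if $L=1$ it is a deadlock outside $Q$. Otherwise, for $k=1,\dots,L$, move $P_L,P_{L-1},\dots,P_k$ in this order, reaching $(c_0,c_1,\dots,c_L)$. Since $c_L=c_0$, we can now move $P_0,\dots,P_L$ in order to reach $(c_1,c_2,\dots,c_{L+1})$, and repeat this sweep forever. Every move is made by a process whose value equals that of its predecessor, so no state of this computation is in $Q$.
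\end{proof}

Without a hypothesis on $R$, the converse fails.

\begin{theorem}
\label{thm:counter}
Let $M=3$, $R=\forall i:x_i=2$ and $Q=\forall i:x_{i-1}\ne x_i$. Then $G_Q$ has no self-loop, but the following memoryless protocol satisfies $R\leadsto Q$:
\[
x_{i-1}=x_i=2\longrightarrow x_i:=0;\qquad
x_{i-1}=x_i=0\longrightarrow x_i:=1;\qquad
x_{i-1}=x_i=1\longrightarrow x_i:=0.
\]
\end{theorem}

\begin{proof}
A process is enabled exactly when it agrees with its predecessor. So the protocol is self-disabling, and its deadlocks are the states of $Q$. No action writes $2$, and a process gives up $2$ only while its predecessor holds $2$. Hence, starting in $R$, some process holds $2$ forever and never moves. By Lemma~\ref{lem:fair}, the computation is finite, so it ends in $Q$.
\end{proof}

Here $R$ and $Q$ are disjoint, and both are non-empty at every ring size. By Theorem~\ref{thm:loop}, no memoryless protocol converges to $Q$ from all states, so the example contradicts \cite[Lemma~4.1]{E19}. Step~2 of the algorithm in \cite{E19} reports that no solution exists, so the example also contradicts its completeness \cite[Theorem~4.4]{E19}.

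\begin{remark}
The error enters in \cite[Theorem~3.9]{E19}, which denies that a protocol can lead from $R$ to states that repeat a longer cycle of $G_Q$. Yet the action $x_i<2\longrightarrow x_i:=x_i+2$ leads from the states that alternate $0,1$ to those that alternate $2,3$. The proof there combines the given protocol with one that stabilizes to $R$. The latter need not exist, and if it does, the combination need not be deterministic.
\end{remark}

\section{Decidability of Synthesis with Memory}
\label{sec:dec}

This section solves the synthesis problem when the designer may choose the constant amount of space.

\begin{theorem}
\label{thm:main}
For conjunctive predicates $R$ and $Q$ over $\Z_M$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some protocol with memory satisfies $R\leadsto Q$.
\item[(b)] For every $N\ge2$, if $G_R$ has a closed walk of length $N$, then so does $G_Q$.
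\item[(c)] The implication in (b) holds for $2\le N\le2M^3$.
\end{enumerate}
In particular, synthesis with memory is decidable in time polynomial in $M$.
\end{theorem}

We prove Theorem~\ref{thm:main} by giving an algorithm and showing that it is sound and complete. Put $K=M^2$ and, by Bertrand's postulate, fix a prime $\pi$ with $K<\pi\le2K$.

\quicksec{Windows and anchors}
A \emph{label} is a pair consisting of a value in $\Z_M$ and a bit. A \emph{window} is a word of $2K$ labels, and the windows \emph{of} a sequence are its blocks of $2K$ consecutive labels. A word has \emph{period} $s\ge1$ if any two of its letters at distance $s$ are equal. We order the windows by their least period, breaking ties lexicographically.

Let $w$ be a window with least period $s$, and let $d$ be the cyclicity in $G_R$ of its first value. The \emph{anchor} $z(w)$ is the least vertex of $G_Q$ that lies on a closed walk of length
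\[
s\quad\text{if } s<K,\qquad\qquad d\pi\quad\text{if } s\ge K.
\]
Where this is undefined, put $z(w)=0$.

\begin{lemma}
\label{lem:gap}
Assume (c). Let $(\ell_i)_{i\in\Z}$ be a periodic, non-constant sequence of labels whose values form a walk in $G_R$, and let $w$ be its largest window. If two consecutive occurrences of $w$ start $g$ positions apart, then $G_Q$ has a closed walk of length $g$ through $z(w)$.
\end{lemma}

\begin{proof}
Let $s$ be the least period of $w$. Since $g$ is a period of $w$, we have $g\ge s$.

\emph{Case $s\ge K$}: The values from one occurrence to the next form a closed walk in $G_R$, so $d$ divides $g$. By Lemma~\ref{lem:walk}, $G_R$ has a closed walk of length $d\pi\le2M^3$. By (c), so does $G_Q$, and $z(w)$ lies on one. The cyclicity $p$ of $z(w)$ divides $d\pi$, and $p\le M<\pi$. So $p$ divides $d$, and hence $g$. As $g\ge K$, Lemma~\ref{lem:walk} gives the required walk.

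\emph{Case $s<K$}: Since $w$ is largest, every window of $\ell$ has a period less than $K$. If the window ending at position $n-1$ has period $s$, and the one ending at $n$ has period $s'<K$, then
\[
\ell_n=\ell_{n-s'}=\ell_{n-s'-s}=\ell_{n-s}.
\]
The middle equality takes place in the first window and the other two in the second. Thus period $s$ passes from each window to the next. As $w$ occurs arbitrarily far to the left, all of $\ell$ has period $s$. It follows that $g=s$ and that $G_R$ has a closed walk of length $s$. Also $s\ge2$, because $\ell$ is not constant. By (c), $G_Q$ has a closed walk of length $s$, and $z(w)$ lies on one.
\end{proof}

\quicksec{Algorithm 1}
If (c) fails, report that there is no solution. Otherwise, output the following protocol. The memory of $P_i$ consists of a \emph{history} $h_i$, which is a word of at most $3K$ labels, and a \emph{candidate} $w_i$, which is a window or a symbol $\bot$ ranked below all windows. In blank memory, $h_i$ is empty and $w_i=\bot$. A move executes Steps 1--4 atomically, and $P_i$ is enabled when this would change its state.
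\begin{enumerate}
\item If $h_i$ is empty, let $\ell_i=(x_i,b)$, where $b=1$ if $h_{i-1}$ is empty and $b=0$ if not. Otherwise, let $\ell_i$ be the last label of $h_i$.
\item Set $h_i$ to the last $3K$ labels of the word $h_{i-1}\ell_i$, or to the whole word if it is shorter.
\item Set $w_i$ to the largest among $w_{i-1}$ and the windows of $h_i$.
\item Let $j$ be the number of labels before the first occurrence of $w_i$ in $h_i$, or $\infty$ if there is none. If $j=0$, set $x_i:=z(w_i)$. Otherwise, set $x_i$ to the least out-neighbor of $x_{i-1}$ in $G_Q$ that has a walk of length $j$ to $z(w_i)$, where $j=\infty$ permits any length. If $w_i=\bot$ or there is no such out-neighbor, set $x_i:=0$.
\end{enumerate}
The new state depends only on $\ell_i$ and the state of $P_{i-1}$, and a second execution reads back the same $\ell_i$. Hence the protocol is deterministic and self-disabling. Its state space depends only on $M$.

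\begin{theorem}[Soundness]
\label{thm:sound}
If (c) holds, then every computation of this protocol that starts in $R$ with blank memories is finite and ends in $Q$.
\end{theorem}

\begin{proof}
\emph{Labels}: A process with blank memory is enabled, so every process moves if the computation is finite. By Lemma~\ref{lem:fair}, the same holds if it is infinite. The first move of $P_i$ fixes $\ell_i$ for good and records the initial value of $x_i$ in it. The first process to move takes the bit $1$, and its successor later takes the bit $0$. Thus the labels, extended to $\Z$ with period $N$, satisfy the hypotheses of Lemma~\ref{lem:gap}. Let $w$ be their largest window, and let $z=z(w)$.

\emph{Memories}: By induction on the moves, $h_i$ is always a suffix of $\cdots\ell_{i-1}\ell_i$, the candidate $w_i$ is $\bot$ or a window of $\ell$, and neither $|h_i|$ nor $w_i$ ever decreases. So the memories eventually stop changing. From then on, Steps 2 and 3 hold as equations at every process, since either the computation ends in a deadlock or every process moves again.

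Step 2 gives $|h_i|=\min(3K,|h_{i-1}|+1)$, so even a shortest history has length $3K$. Therefore $h_i=\ell_{i-3K+1}\cdots\ell_i$ for all $i$. Step 3 gives $w_i\ge w_{i-1}$ around the ring, so the candidates are equal. They are at least as large as every window of $\ell$, so they all equal $w$.

\emph{Termination}: Call $m\in\Z$ a \emph{marker} if the final $h_m$ begins with $w$. Markers exist, because $w$ occurs in $\ell$. Once the memories are final, a process at a marker can only write $z$, so it moves at most once more. By Lemma~\ref{lem:fair}, the computation is finite.

\emph{Reaching $Q$}: In the last state, Step 4 also holds as an equation. Let $m$ and $m+g$ be consecutive markers, so that $x_m=x_{m+g}=z$. For $0<t\le g$, the number $j$ computed by $P_{m+t}$ is $g-t$ if $g-t\le K$, and is $\infty$ otherwise. We claim, for $0\le t<g$, that
\[
x_m,\dots,x_{m+t}\text{ is a walk in }G_Q,\quad\text{and}\quad
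x_{m+t}\text{ has a walk of length }g-t\text{ to }z.
\]
For $t=0$, this is Lemma~\ref{lem:gap}. For $t>0$, the claim for $t-1$ shows that some out-neighbor of $x_{m+t-1}$ has a walk of length $g-t$ to $z$. If $g-t\le K$, Step 4 selects such a vertex. If $g-t>K$, it selects an out-neighbor with a walk of some length $k$ to $z$. That vertex lies in the component of $z$, whose cyclicity $p$ divides both $t+k$ and $g$. Hence $k\equiv g-t\pmod p$, and Lemma~\ref{lem:walk} gives a walk of length $g-t$. This proves the claim.

Taking $t=g-1$ shows that $x_m,\dots,x_{m+g}$ is a walk in $G_Q$. These walks cover the ring, so $Q$ holds.
\end{proof}

\begin{theorem}[Completeness]
\label{thm:complete}
If some protocol with memory satisfies $R\leadsto Q$, then (b) and (c) hold, so Algorithm~1 outputs a protocol.
\end{theorem}

\begin{proof}
A closed walk of length $N\ge2$ in $G_R$ is an initial state. A computation from it reaches $Q$ on the same ring, which gives a closed walk of length $N$ in $G_Q$.
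\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:complete} gives (a)$\Rightarrow$(b), the implication (b)$\Rightarrow$(c) is trivial, and Theorem~\ref{thm:sound} gives (c)$\Rightarrow$(a). To test (c), inspect the diagonals of the first $2M^3$ Boolean powers of the two adjacency matrices.
\end{proof}

The same powers answer all the questions about walks in Step 4. So the protocol can be output in polynomial time as a program on local states of $O(M^2\log M)$ bits. An explicit table of its actions would be exponentially larger.

\section{Case Studies}
\label{sec:cases}

This section applies the two criteria to some small specifications.

\subsection{Sum-Not-2, SumTwo, Parity and Agreement}
In these four case studies of \cite{E19}, $G_Q$ has a self-loop at $\gamma=2$, $3$, $2$ and $1$, respectively. Since leads-to does not require $Q$ to be closed under the protocol, the single memoryless action $x_i\ne\gamma\longrightarrow x_i:=\gamma$ solves each of them.

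\subsection{Coloring}
Let $R=\mathit{true}$ and $Q=\forall i:x_{i-1}\ne x_i$. For $M=2$, condition (c) fails at $N=3$, so no memory helps. For $M=3$, every ring has a proper coloring, so Theorem~\ref{thm:main} gives a protocol with memory, whereas Theorem~\ref{thm:loop} rules out a memoryless one. Thus, for Problem~\ref{prob:plain}, condition (b) is necessary but not sufficient. By Theorems~\ref{thm:loop} and~\ref{thm:counter}, a self-loop is sufficient but not necessary.

\section{Related Work}
\label{sec:related}

Bounded and parameterized synthesis \cite{FS,JB} search for implementations that have internal states and a designated initial state. Our protocols with memory follow that convention. For the verification of a given uni-ring, livelock-freedom is undecidable \cite{KE19}, and Farahat \cite{F26} gives a polynomial-time sufficient test for it.

The ingredients of Section~\ref{sec:dec} come from several areas. Cutting a sequence at occurrences of words with no short period, and filling the gaps with walks, is the method behind Krieger's marker lemma \cite{Kr} and Boyle's extension lemma \cite{Bo} in symbolic dynamics. Condition (b) is the analogue of Boyle's condition on periodic points. Self-loops and gap filling also govern locally checkable labelings of directed cycles with unique identifiers \cite{Br,CSS}. The displayed identity in Lemma~\ref{lem:gap} is an easy argument of Fine--Wilf type \cite{FW}, and Lemma~\ref{lem:walk} is a weak form of classical bounds on powers of nonnegative matrices \cite{BR}. Passing a maximum around a ring \cite{CR} and distinguishing anonymous processes by the inputs near them \cite{ASW} are standard. What we add is their combination for unfair, self-disabling uni-rings. The bit in Step~1 uses interleaving to exclude period one. Agreement on a single window removes the need for a hierarchy of markers and for any connectivity assumption on $G_Q$.

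The closest work is \cite{E19}, from which we take the problem and the terminology, together with its predecessor \cite{KE17}. The self-loop criterion for self-stabilization is due to \cite{KE17}, and its necessity rests on \cite{BDPT}. Theorem~\ref{thm:loop} only observes that constant initial states suffice for that argument, and that one action suffices when closure is not required. Our numbering and criticism refer to the May 2019 preprint of \cite{E19}. Its conference version and the journal article \cite{E22} also announce decidability, but we have not examined their proofs.

\section{Conclusions and Future Work}
\label{sec:concl}

For memoryless uni-rings, the self-loop criterion decides $R\leadsto Q$ when $R$ contains all constant states, and it fails in general. With a constant amount of initially blank memory, synthesis is decidable for all conjunctive predicates by comparing the lengths of closed walks in two graphs. We leave open whether Problem~\ref{prob:plain} is decidable, and how little memory suffices in Theorem~\ref{thm:main}.

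\end{document}
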